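# Hidden Nodes Are Unnecessary in 0-1 Embedded Connectivity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In an embedded connectivity problem, as defined by Chekuri and Shepherd, one adds links on a node set $V$ so that prescribed pairs in a larger network reach prescribed edge-connectivities. The nodes outside $V$ are hidden, and the pairs may involve them. Each such problem defines a requirement function on $V$. We ask how many hidden nodes are needed to define that function.

For 0-1 functions, with parallel edges allowed, we show that none are needed. The good sets are precisely the minimum cuts of at most $|V|-1$ pairs in a multi-graph on $V$ itself. The proof uses a form of Mader's splitting-off theorem for weighted graphs that creates no new minimum cuts. We deduce that a 0-1 proper function is embedded if and only if it is a Steiner forest function or has at most four terminals. The 0-1 hypothesis cannot be dropped: hidden nodes can be necessary when the value 2 is allowed, and exponentially many can be necessary when the values are unbounded.

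**Keywords:** connectivity augmentation, minimum cut, splitting-off, proper function, vertex sparsifier.

## 1 Introduction

This article is about removing nodes from an undirected network without disturbing its family of minimum cuts. A *weighting* $w$ of a finite set $W$ assigns a nonnegative rational number to each pair of distinct nodes. We write $d(X)$ for the weight of the cut induced by $X$, and $\lambda(u,v)$ for the least weight of a cut separating $u$ and $v$. A set $X$ is *tight for $uv$* if it separates $u$ and $v$ and $d(X)=\lambda(u,v)$.

The classical way to remove a node $h$ is to split it off. A *complete splitting* at $h$ is a symmetric nonnegative rational matrix $y$, indexed by $W-h$, in which row $u$ sums to $w(uh)$. It defines the weighting $w^y(uv)=w(uv)+y_{uv}$ of $W-h$. Diagonal entries correspond to loops and are discarded.

**Theorem 1.1 (Mader [15])** *Every node $h$ has a complete splitting that preserves $\lambda(u,v)$ for all distinct $u,v\in W-h$.*

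Such a splitting may create new minimum cuts. Consider a star with four edges of weight 2. Splitting off the centre can produce a 4-cycle, in which two adjacent leaves form a tight set. The complete graph with weights $2/3$ has no such extra tight set. Our first result says that a splitting of this second kind always exists.

**Lemma 1.2 (The Faithful Splitting Lemma)** *Every node $h$ has a complete splitting such that, for all distinct $u,v\in W-h$, the value $\lambda(u,v)$ is preserved and the new tight sets for $uv$ are exactly the sets $X-h$, where $X$ is an old tight set for $uv$.*

The lemma is proved in Section 3. Our motivation comes from a network design question in which the nodes to be removed may themselves belong to demand pairs. That case needs a second operation, and it leads to our main result, Theorem 1.3.

### 1.1 Embedded Connectivity Problems

Chekuri and Shepherd [3, Section 5] ask which abstract requirement functions are connectivity problems in disguise. They propose the following model.

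An *embedded connectivity problem* on $V$ consists of a multi-graph $H$ on a set $W\supseteq V$, pairs $s_it_i$ of distinct nodes of $W$, and integer targets $k_i$. We call the nodes of $W-V$ *hidden*. The task is to add links between nodes of $V$ so that each pair $s_it_i$ becomes $k_i$-edge-connected. By Menger's theorem, this means placing at least $f(S)$ links across each $S\subseteq V$, where

$$f(S)=\max\Big(\{0\}\cup\{k_i-d(X):\ X\cap V=S,\ X\text{ separates } s_i \text{ and } t_i\}\Big).\tag{1}$$

We always assume $f(\emptyset)=0$, as otherwise no set of links suffices. A function of this form is called *embedded*. Embedded functions are symmetric. We identify any other requirement function with $\max\{f(S),f(V-S)\}$, which has the same feasible link sets.

The motivating example in [3] is the problem of covering every node by a link. It is embedded by joining a hidden node to all of $V$. Chekuri and Shepherd suggest concentrating on *$p$-bounded* problems, those in which $|W|$ is polynomial in $|V|$. We ask what this restriction costs:

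*How many hidden nodes can an embedded function require?*

The definition bounds neither the size of $H$, nor the number of pairs, nor the targets. So even for a $\{0,1\}$ function, no small bound is apparent.

### 1.2 Results and Terminology

Let $n=|V|\ge2$. For a $\{0,1\}$ function $f$, a set $S$ is *good* if $f(S)=1$ and *bad* otherwise.

**Theorem 1.3** *Every embedded $\{0,1\}$ function on $V$ arises from a problem with no hidden nodes. That is, there are a multi-graph on $V$ and at most $n-1$ pairs in $V$ such that a set is good if and only if it is tight for one of the pairs. With edge multiplicities written in binary, this representation has size polynomial in $n$, and it can be computed from the given problem in polynomial time.*

Thus every $\{0,1\}$ embedded function is $p$-bounded with $p(n)=n$. In algorithmic terms, suppose we wish to raise by one the connectivity of arbitrary pairs in a large network, using links from a given list. If the instance is feasible, then we can replace the network by one on the ends of the listed links, without changing the feasible solutions.

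The theorem also gives the number of embedded functions, up to a logarithmic factor in the exponent.

**Corollary 1.4** *The number of embedded $\{0,1\}$ functions on $n$ nodes is at least $2^{\lfloor (n-2)^2/4\rfloor}$ and at most $2^{O(n^2\log n)}$.*

A $\{0,1\}$ function is *proper* [8] if it is symmetric, $V$ is bad, and the union of two disjoint bad sets is bad. Its *terminals* are the nodes $v$ for which $\{v\}$ is good. A *Steiner forest function* is one whose good sets are all the sets that separate some pair from a fixed list. These are characterized in [3] as the fastidious functions. We determine exactly which proper functions are embedded.

**Theorem 1.5** *A $\{0,1\}$ proper function is embedded if and only if it is a Steiner forest function or has at most four terminals.*

For example, the $T$-join problem with $|T|\ge6$ is not an embedded connectivity problem in a network of any size.

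Finally, Theorem 1.3 does not extend to larger values.

**Theorem 1.6** *(a) There is an embedded function on six nodes, with values in $\{0,1,2\}$, that has no representation without hidden nodes. This holds even if rational weights and targets are allowed.*

*(b) For each $n\ge4$, there is an integer-valued embedded function on $n$ nodes for which every representation has at least $2^{(n-3)/2}$ nodes.*

### 1.3 Further Related Work

Several families of minimum cuts have compact descriptions:

- the cuts of one pair (Picard and Queyranne [17]);
- the global minimum cuts (Dinitz, Karzanov and Lomonosov [4]);
- the cuts of one terminal set (Dinitz and Vainshtein [5]);
- the cuts of all pairs (Gusfield and Naor [10]).

Marx and Végh [16] and Hathcock and Zlatin [12] use such structures to simplify augmentation problems with a uniform target. Theorem 1.3 allows arbitrary pairs of different connectivities, including hidden pairs. Its output is again a network whose minimum cuts form the required family.

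A *mimicking network* [11] preserves the minimum cut value for every bipartition of $V$. Such a network may need exponentially many nodes [13, 14], and our proof of Theorem 1.6(b) adapts the dimension argument behind those bounds. If only values up to $c$ matter, then size polynomial in $n$ and $c$ suffices [2]. In Theorem 1.3 the cut values are unbounded, and we are free to change them. What must be preserved is which cuts are minimum.

Two devices in our proofs have been used before. Exchanging the ends of two split-off edges is familiar from constrained augmentation, for instance in [1]. Shrinking the complement of a set and splitting off edges at the resulting node is used in [3].

## 2 Preliminaries

Mader's theorem is usually stated for a multi-graph and a node of positive even degree that meets no cut edge. It provides one pair of edges at that node which can be split off without changing the connectivity between other nodes. To obtain Theorem 1.1, scale all weights to even integers and apply this statement repeatedly. All degrees remain even, so no cut edge appears.

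We say that $X$ *splits* $S$ if both $S\cap X$ and $S-X$ are nonempty. For disjoint sets $X,Y$, let $d(X,Y)$ be the total weight between them. We use the standard identities

$$d(A)+d(B)=d(A\cap B)+d(A\cup B)+2d(A-B,B-A),\tag{2}$$

$$d(A)+d(B)=d(A-B)+d(B-A)+2d(A\cap B,W-(A\cup B)).\tag{3}$$

By (2), the tight sets for $st$ that contain $s$ are closed under union and intersection. Also, $\lambda(u,v)\ge\min\{\lambda(u,x),\lambda(x,v)\}$ for any three distinct nodes.

The next lemma is a standard consequence of the skew supermodularity of local connectivity [6].

**Lemma 2.1** *If $A$ is tight for $aa'$ and $B$ is tight for $bb'$, then $d(A-B,B-A)=0$ or $d(A\cap B,W-(A\cup B))=0$.*

**Proof:** Assume $d(A)\ge d(B)$. The two sets divide $W$ into four corners. We call $A\cap B$ and $W-(A\cup B)$ opposite, and likewise $A-B$ and $B-A$. By (2) and (3), it suffices to find opposite corners whose cut weights sum to at least $d(A)+d(B)$.

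If $B$ separates $a$ and $a'$, then these nodes lie in opposite corners, each of cut weight at least $d(A)$.

Otherwise $a$ and $a'$ occupy the two corners on one side of $B$, and both of these have cut weight at least $d(A)$. One of $b,b'$ lies on the other side of $B$, in a corner of cut weight at least $d(B)$. That corner is opposite to one of the first two. ■

Let $y$ be a complete splitting at $h$, and let $d^y$ be the cut function of $w^y$. For $X\subseteq W-h$, put $\bar X=W-h-X$ and $y[X]=\sum_{u\in X}\sum_{v\in X}y_{uv}$. The row sums of $y$ give

$$d^y(X)=d(X)-y[X]=d(X+h)-y[\bar X].\tag{4}$$

## 3 Splitting Off Without New Minimum Cuts

**Proof of Lemma 1.2:** For a nonempty proper subset $X$ of $W-h$, let
$$R(X)=\max\{\lambda(u,v):u\in X,\ v\in\bar X\}.$$
Let $Q$ be the polytope of real symmetric nonnegative matrices $y$ that have the row sums of a complete splitting and satisfy $d^y(X)\ge R(X)$ for all such $X$. It is nonempty by Theorem 1.1. Choose a rational point $y$ in its relative interior. Then any defining inequality that holds with equality at $y$ does so throughout $Q$.

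The inequalities ensure that no connectivity decreases. If $X$ is an old tight set for $uv$, then (4) gives $d^y(X-h)\le\lambda(u,v)$. Hence all connectivities are preserved, and $X-h$ is a new tight set for $uv$.

Conversely, let $X$ be a new tight set for $uv$, so that $d^y(X)=R(X)$. Suppose that neither $X$ nor $X+h$ was tight for $uv$. By (4), both $y[X]$ and $y[\bar X]$ are positive. Choose $a,b\in X$ and $p,q\in\bar X$ with $y_{ab}>0$ and $y_{pq}>0$. For now we allow $a=b$ or $p=q$.

Write $E_{ab}=e_ae_b^{T}+e_be_a^{T}$, where the $e_v$ are unit vectors, and consider
$$y'=y+\varepsilon\,(E_{ap}+E_{bq}-E_{ab}-E_{pq}).$$
For small $\varepsilon>0$, this matrix is nonnegative and has the correct row sums. Since $d^{y'}(X)=d^y(X)+2\varepsilon$, it does not belong to $Q$. So the change decreases the cut of some set $A$ with $d^y(A)=R(A)$.

The only cuts that decrease are those separating $\{a,p\}$ from $\{b,q\}$. After complementing if necessary, $A$ contains $a,p$ and avoids $b,q$. In particular, $a\ne b$ and $p\ne q$. Interchanging $p$ and $q$ gives a set $B$ with $d^y(B)=R(B)$ that contains $a,q$ and avoids $b,p$.

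Each of $A$ and $B$ is tight for some pair under $w^y$. The edge $pq$ joins $A-B$ to $B-A$, and the edge $ab$ joins $A\cap B$ to the complement of $A\cup B$. Both edges have positive weight under $w^y$. This contradicts Lemma 2.1. ■

## 4 Removing the Hidden Nodes

Suppose that (1) defines a $\{0,1\}$ function. Pairs with $k_i\le\lambda(s_i,t_i)$ can be discarded, and every other pair has $k_i=\lambda(s_i,t_i)+1$. Let $P$ be the set of remaining pairs, and let $\mathcal T(w,P)$ be the family of sets that are tight for some pair in $P$. The good sets are exactly the sets $X\cap V$ with $X\in\mathcal T(w,P)$. Since $f(\emptyset)=f(V)=0$, every member of $\mathcal T(w,P)$ splits $V$.

Conversely, any weighting and set of pairs with this last property define an embedded $\{0,1\}$ function. One scales the weights to integers and sets each target one above the current connectivity.

Lemma 1.2 removes any hidden node that belongs to no pair. The main task is therefore to prove the following.

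**Theorem 4.1** *Suppose that every member of $\mathcal T(w,P)$ splits $V$, and let $s$ be a hidden node that belongs to a pair of $P$. Then there are a weighting $w'$ of $W$ and a set of pairs $P'$ with $\mathcal T(w',P')=\mathcal T(w,P)$, such that no pair of $P'$ contains $s$. Every hidden node used by $P'$ is also used by $P$.*

We strengthen the network around $s$ until other nodes can take over its pairs. Among the pairs of $P$ containing $s$, choose one, $st$, of largest connectivity, and put $L=\lambda(s,t)$. Let $S$ be the smallest tight set for $st$ containing $s$. Then

$$d(Y)>d(S)=L\quad\text{whenever } s\in Y\subsetneq S.\tag{5}$$

Since $S$ splits $V$, it contains a node of $V$.

### 4.1 Cuts That Split $S$

**Lemma 4.2** *Let $A$ split $S$, with $s\notin A$. Then:*

1. *$d(A-S)<d(A)$;*
2. *if $t\notin A$, then $d(A\cap S)\le d(A)$;*
3. *if $t\in A$, then $L<d(S-A)\le d(A)$.*

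*In particular, any two nodes of $S$ have positive connectivity.*

**Proof:** By (5), $d(S-A)>d(S)$, so (3) gives the first statement. If $t\notin A$, then $d(A\cup S)\ge L$, and (2) gives the second. If $t\in A$, then $d(A-S)\ge L$, and (3) gives the third. The first statement shows that no set splitting $S$ has cut weight zero. ■

Call a pair *inner*, *mixed* or *outer* according as it has two, one or no nodes in $S$. A mixed pair is *active* if one of its tight sets splits $S$.

**Lemma 4.3** *No tight set for an outer pair splits $S$. If $uv$ is an active pair with $u\in S$, then $u\ne s$ and $\lambda(u,s)=\lambda(u,v)\le L$. Moreover, the tight sets for $us$ are exactly the tight sets for $uv$ that split $S$.*

**Proof:** Suppose that a tight set $A$ for an outer pair splits $S$. We may assume $s\notin A$. Then $A-S$ separates the same pair, and it has a smaller cut by Lemma 4.2. This is impossible.

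Now let $uv$ be active. As $S$ separates $u$ and $v$, we have $\lambda(u,v)\le L$. Let $A$ be any tight set for $uv$ that splits $S$, complemented so that $s\notin A$. If $v\in A$, then $A-S$ would be a smaller cut separating $u$ and $v$. Hence $u\in A$. So $u\ne s$, the set $A$ separates $u$ and $s$, and $\lambda(u,s)\le\lambda(u,v)$.

Let $B$ be tight for $us$, with $u\in B$. It splits $S$ and has $d(B)\le L$. By Lemma 4.2, $t\notin B$ and
$$\lambda(u,v)\le d(B\cap S)\le d(B)=\lambda(u,s).$$
The two connectivities are therefore equal, and each set $A$ as above is tight for $us$. Finally, $d(B-S)<d(B)=\lambda(u,v)$ forces $v\notin B$. Hence $B$ is tight for $uv$. ■

### 4.2 Reinforcing $S$

The next lemma scales all connectivities inside $S$ by a common factor. It leaves unchanged every cut that does not split $S$.

**Lemma 4.4** *There is a weighting $J$, supported on pairs inside $S$, with the following property. For every rational $\theta\ge0$ and all distinct $u,v\in S$, the pair $uv$ has connectivity $(1+\theta)\lambda(u,v)$ under $w+\theta J$, and it has the same tight sets as under $w$.*

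**Proof:** Shrink $W-S$ to a single node, which decreases no connectivity within $S$. Split off this node by Theorem 1.1. Let $J$ be the resulting weighting of $S$, extended by zero to $W$.

Every set $X$ separating $u,v\in S$ has $d_J(X)\ge\lambda(u,v)$. By (4) and Lemma 4.2, it also satisfies
$$d_J(X)\le\min\{d(S\cap X),\,d(S-X)\}\le d(X).$$
Hence $d(X)+\theta d_J(X)\ge(1+\theta)\lambda(u,v)$, with equality exactly when $d(X)=\lambda(u,v)$. ■

Let $P_1$ consist of:

- the inner and outer pairs of $P$;
- the mixed pairs of $P$ that have a tight set not splitting $S$;
- the pair $us$, for each active pair $uv\in P$ with $u\in S$.

Note that $st\in P_1$.

**Lemma 4.5** *For every rational $\theta\ge0$ we have $\mathcal T(w+\theta J,P_1)=\mathcal T(w,P)$. The connectivities of the mixed and outer pairs of $P_1$ do not depend on $\theta$.*

**Proof:** Adding $\theta J$ decreases no cut, and it preserves the cuts that do not split $S$. Each mixed or outer pair of $P_1$ has a tight set that does not split $S$, so its connectivity is unchanged. Its new tight sets are therefore among its old ones, and they include all the old ones that do not split $S$.

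By Lemma 4.4, inner pairs keep their tight sets. By Lemma 4.3, the only members of $\mathcal T(w,P)$ still unaccounted for are the tight sets of active pairs that split $S$. These are exactly the tight sets of the added pairs $us$. ■

### 4.3 Transferring the Pairs

**Proof of Theorem 4.1:** Under $w$, every pair of $P_1$ containing $s$ has connectivity at most $L$. This follows from the choice of $t$ and from Lemma 4.3. We take $w'=w+\theta J$ for a suitable $\theta$, and write $\lambda'$ for connectivity under $w'$. By Lemma 4.5, it suffices to replace the pairs of $P_1$ at $s$ without changing $\mathcal T(w',P_1)$.

*Case 1: no inner pair of $P_1$ contains $s$.* Choose $a\in S\cap V$. Since $\lambda(a,s)>0$, we can choose $\theta$ with $\lambda'(a,s)>L$. Then no cut of weight at most $L$ separates $a$ and $s$. Each pair $sv\in P_1$ has $v\notin S$ and $\lambda'(s,v)\le L$, so it has the same tight sets as $av$. We replace $sv$ by $av$.

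*Case 2: some inner pair of $P_1$ contains $s$.* Let $su$ be one of largest connectivity. Since $0<\lambda(s,u)\le L$, we can choose $\theta\ge0$ such that
$$\lambda'(s,u)=\lambda'(s,t)=L.$$
Every pair of $P_1$ at $s$ still has connectivity at most $L$. Delete all these pairs. For each deleted pair $sv$ and each $x\in\{t,u\}-v$, add the pair $vx$ if $\lambda'(v,x)=\lambda'(v,s)$.

No tight set is gained. Let $A$ be tight for such a pair $vx$. Its cut has weight $\lambda'(v,s)\le L$. If $A$ separates $v$ and $s$, then it is tight for $sv$. Otherwise it separates $s$ and $x$, and since $\lambda'(s,x)=L$, it is tight for $sx$.

No tight set is lost. Let $A$ be tight for a deleted pair $sv$, with $s\in A$. We claim that $A$ contains $t$ or $u$. If $t\notin A$, then $A$ separates $s$ and $t$. Its cut has weight at most $L$ under $w'$, and hence under $w$. So $A$ is tight for $st$ under $w$, and $u\in S\subseteq A$.

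Now choose $x\in A\cap\{t,u\}$. The set $A$ separates $v$ and $x$, so
$$\lambda'(v,s)\ \ge\ \lambda'(v,x)\ \ge\ \min\{\lambda'(v,s),\lambda'(s,x)\}\ =\ \lambda'(v,s).$$
Thus $vx$ was added, and $A$ is tight for it.

In both cases, the resulting pairs avoid $s$ and use only nodes of $V$ and nodes already used by $P$. ■

**Proof of Theorem 1.3:** Apply Theorem 4.1 until no pair contains a hidden node. Each application preserves $\mathcal T(w,P)$ and reduces the number of hidden nodes used by pairs. Then remove the hidden nodes one at a time by Lemma 1.2, and scale the weights to integers. The tight sets of the pairs are now exactly the good sets.

Suppose that the pairs, viewed as edges, contain a cycle. Delete a pair of least connectivity on it. Each tight set of that pair separates a second pair on the cycle, and so is tight for the second pair too. We may therefore reduce the pairs to a forest, which has at most $n-1$ edges.

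It remains to check the running time. The set $S$, the classification of the pairs, and $\theta$ are obtained by minimum cut computations. Minimum cut computations also solve the separation problem for the polytope $Q$ of Section 3. The ellipsoid method [9, Chapter 6] then finds, in polynomial time, affinely independent points of $Q$ that span its affine hull. Their average lies in the relative interior. This provides the splittings needed in Lemmas 1.2 and 4.4.

To keep the numbers small we use a theorem of Frank and Tardos [7]. Given $w\in\mathbb Q^m$, it finds in polynomial time an integer vector $\bar w$, of encoding length polynomial in $m$, such that $\bar w\cdot b$ and $w\cdot b$ have the same sign for every $b\in\{-1,0,1\}^m$. Replacing $w$ by $\bar w$ preserves nonnegativity and every comparison between two cuts, and hence all tight sets. We make this replacement after each of the at most $2|W|$ steps, and at the end, when $m=\binom n2$. ■

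## 5 Which Functions Are Embedded?

### 5.1 Counting Embedded Functions

**Proof of Corollary 1.4:** Take a representation from Theorem 1.3 and one of its pairs $st$. We describe the tight sets as in [17]. Let $A_1\subset\dots\subset A_q$ be a maximal chain of tight sets containing $s$. It divides $V$ into the ordered classes
$$A_1,\quad A_2-A_1,\quad\dots,\quad V-A_q.$$
By maximality and closure under union and intersection, every tight set containing $s$ is a union of classes.

A maximum $s$-$t$ flow saturates every edge between different classes, in the direction of the later class. So a union $X$ of classes, containing $s$ but not $t$, is tight exactly when no edge joins a class outside $X$ to a later class inside $X$.

The function is therefore determined by the underlying simple graph and at most $n-1$ ordered partitions of $V$. There are $2^{O(n^2\log n)}$ choices for these data.

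For the lower bound, divide $V-\{s,t\}$ into nearly equal parts $U_1,U_2$, and choose any $B\subseteq U_1\times U_2$. Form the edge-disjoint union of the paths $s,a,b,t$ for $(a,b)\in B$ and the paths $s,x,t$ for $x\in U_1\cup U_2$. A set $X$ containing $s$ but not $t$ is tight for $st$ exactly when it cuts each path once. This says that $b\in X$ implies $a\in X$ for all $(a,b)\in B$. Distinct choices of $B$ give distinct functions. ■

### 5.2 Proper Functions

Consider a representation without hidden nodes of a nonzero $\{0,1\}$ function, and let $st$ be a pair of largest connectivity. Every good set has cut weight at most $\lambda(s,t)$. This gives the following.

**Fact 5.1** *The good sets containing $s$ but not $t$ are all tight for $st$, and they are closed under union and intersection.*

For example, consider the tree partitioning problem, which asks that every component have at least $r$ nodes. Suppose $r\ge3$ and $n\ge2r$. All two-element sets are good, so Fact 5.1 would make every set containing $s$ but not $t$ good. But sets of size $r$ are bad, so the problem is not embedded. The case $r=2$ is the example of [3], and it is represented without hidden nodes by the complete graph on $V$.

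**Proof of Theorem 1.5:** Let $f$ be proper, with terminal set $T$, and let $v\notin X$.

If $v\notin T$, then $f(X+v)\le f(X)$, and taking complements gives the reverse inequality. So $f(X)$ depends only on $X\cap T$. It follows that $f$ is embedded on $V$ if and only if its restriction is embedded on $T$. In one direction we declare $V-T$ hidden, and in the other we add isolated nodes. We may therefore assume $V=T$.

For $v\in T$, the good set $V-v$ is the disjoint union of $X$ and $V-X-v$. Hence

$$\text{at least one of } X \text{ and } X+v \text{ is good.}\tag{6}$$

*Sufficiency.* A Steiner forest function is represented by the empty graph with targets 1. If $|T|\le3$, then every set splitting $T$ is good, and $f$ is of this kind.

Let $|T|=4$, and consider the three partitions of $T$ into two pairs. If all three are good, then $f$ is again a Steiner forest function. If exactly two are good, take a suitable 4-cycle with all pairs. If at most one is good, take a tree with leaf set $T$ whose edges induce the good cuts, and use its edges as the pairs.

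*Necessity.* Let $|T|\ge5$, and suppose $f$ is embedded. Take a representation $(w,P)$ on $T$ from Theorem 1.3. Let $st$ be as in Fact 5.1, and put $U=T-\{s,t\}$, so that $|U|\ge3$.

Given distinct $x,y\in U$, choose a third node $z\in U$. By (6), one of $\{s,x\}$ and $\{s,x,z\}$ is good. Thus some good set contains $s,x$ and avoids $t,y$. Intersecting these sets over all $y$ shows that $\{s,x\}$ is good. The set $\{s\}$ is good as well. Taking unions, we find that every set separating $s$ and $t$ is tight for $st$.

Identity (2), applied to $\{s,x\}$ and $\{s,y\}$, now shows that there are no edges inside $U$. So $d(Y)=\sum_{y\in Y}d(y)$ for all $Y\subseteq U$. A good set $Y\subseteq U$ is tight for a pair with an end $y\in Y$, and therefore $d(Y)\le d(y)$. Hence it contains at most one node of positive degree. If two nodes $x,y\in U$ had positive degree, then $\{x,y\}$ and $\{x,y,z\}$ would both be bad, contrary to (6). So $U$ has at most one node of positive degree.

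We finish by showing that every set $Y$ separating a pair of $P$ is good. This is known if $Y$ separates $s$ and $t$, so we may assume $Y\subseteq U$. If $d(Y)=0$, then $Y$ is tight for the pair it separates.

Otherwise $Y$ contains the unique node $x\in U$ of positive degree, and $d(Y)=d(x)$. The good set $\{x\}$ is tight for some pair $xv\in P$, so $\lambda(x,v)=d(x)>0$. Then $v$ has positive degree, which forces $v\in\{s,t\}$. Hence $Y$ is tight for $xv$. We conclude that $f$ is the Steiner forest function of $P$. ■

### 5.3 Larger Requirements

**Proof of Theorem 1.6(a):** Let $U=\{a,b,c,e\}$ and $V=U\cup\{s,t\}$. Add hidden nodes $p$ and $q$. Let $H$ consist of four edge-disjoint paths $s,p,x,q,t$, one for each $x\in U$, together with one edge $pq$. Give the pair $st$ target 6. For $Y\subseteq U$ we obtain
$$f(Y+s)=f(Y+t)=\begin{cases}2&\text{if } Y=\emptyset\text{ or }Y=U,\\ 1&\text{otherwise,}\end{cases}$$
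and $f$ vanishes on the sets that do not separate $s$ and $t$.

Suppose that $f$ has a representation on $V$, and choose a pair with the largest target $K$. Every set $X$ separating this pair has $d(X)\ge K-f(X)$, with equality if $f(X)>0$. By symmetry, we may assume that the pair is $st$, $se$ or $ab$.

Suppose it is $st$ or $se$. Identity (2) for $\{s,a\}$ and $\{s,b\}$ gives $2w(ab)=1$. The same identity for $\{s,c,a\}$ and $\{s,c,b\}$ gives $2w(ab)=0$, a contradiction.

Suppose it is $ab$. The sets $\{s,a\}$ and $\{t,a\}$ have cut weight $K-1$, while their intersection and union have cut weight at least $K$. This contradicts (2). ■

**Proof of Theorem 1.6(b):** Let $V=U\cup\{s,t\}$ with $|U|=n-2$. There are $D=2^{n-3}-1$ nonempty subsets $A\subseteq U$ of even size. For each of them, join a new hidden node to every node of $A$ by $m_A$ parallel edges. Leave $s$ and $t$ isolated, and give $st$ the target $K=\sum_A m_A|A|$. Then for $Y\subseteq U$,
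$$f(Y+s)=K-\sum_A m_A\,g_A(Y),\qquad\text{where } g_A(Y)=\min\{|A\cap Y|,|A-Y|\}.$$

The functions $g_A$ are linearly independent. To see this, let $|A|=2r$. The multilinear expansion of $g_A$ uses only the variables of $A$. The coefficient of their product is the $2r$-th finite difference of the sequence $\min\{j,2r-j\}$, for $0\le j\le 2r$. The second difference of this sequence is $-2$ in the middle and zero elsewhere. So the coefficient is $\pm2\binom{2r-2}{r-1}\ne0$, and independence follows by triangularity.

Since $f(\{s\})=K$, the map $m\mapsto f$ extends to an injective linear map on $\mathbb R^D$.

A representation on $N$ nodes has $N(N-1)$ parameters, namely a multiplicity and a target for each pair of nodes. Once we fix which term attains the maximum in (1) for each $S$, the function depends linearly on these parameters. So the functions having a representation with $N(N-1)<D$ lie in finitely many subspaces of dimension less than $D$. Their preimages are finitely many proper subspaces of $\mathbb R^D$, which cannot cover all nonnegative integer vectors. Some choice of $m$ therefore requires $N(N-1)\ge D$, and hence $N^2\ge2^{n-3}$. ■

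## 6 Conclusions

For $\{0,1\}$ functions, embedding in a larger multi-graph gives exactly the same expressive power as choosing minimum cuts of pairs in a multi-graph on $V$. Among proper functions, it adds only four-terminal examples to the Steiner forest functions.

We leave three questions open. First, if an embedded function has values at most $c$, does a number of hidden nodes polynomial in $n$ and $c$ suffice? Theorem 1.6 does not exclude this. Second, can the multiplicities in Theorem 1.3 be made polynomial in $n$? We bound only their encoding length. Third, given the list of good sets, can one decide in polynomial time whether a $\{0,1\}$ function is embedded?
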